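# How Long Asynchronous SGD Remembers Its Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous stochastic gradient descent (ASGD) is modeled by a stochastic differential delay equation (SDDE) whose noise covariance is evaluated at a stale iterate. Such equations can have perfect memory: any late segment of the path determines the initial point. In this paper, we ask how much of this memory is left in the discrete iterates. We show that every delay window takes a square root of the precision. From $N$ checkpoints in the $n$-th window, the noise covariance at the initial point can be recovered with error $N^{-2^{-n}}$ up to logarithmic factors, and no estimator does better. Both bounds are uniform in $n$. Consequently, for dissipative and possibly nonconvex losses, ASGD with delay $l$ forgets its initialization abruptly, after $\log_2\log_2 l+O(1)$ windows. The matching bounds hold when the noise accumulated in one window is of order one and its covariance locally identifies the iterate. The bound on the retained information also holds for arbitrary bounded delays, and is free of the dimension.

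## 1 Introduction

ASGD minimizes a risk $F$ by letting several workers compute stochastic gradients without waiting for each other. Its update rule is
$$x_{k+1}=x_k-\eta\, g(x_{k-l_k},\omega_k),$$
where $\omega_k$ is a mini-batch and the delay $l_k$ is at most $l$. He et al. [2018] approximate this rule by an SDDE and use the equation to study convergence. Related continuous models appear in [An et al., 2020].

In the SDDE of He et al., the diffusion coefficient is delayed together with the drift. The quadratic variation of the path on one delay window therefore reveals the noise covariance along the preceding window. If this covariance identifies the iterate, the argument can be repeated back to the initial point. This *reconstruction property* is due to Scheutzow [2005]. The algorithm, however, produces only $l$ iterates per window, so it is natural to ask how far back these iterates allow one to see. Convergence rates do not answer this question, because two runs can be close to each other and still be easy to tell apart.

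The existing theory of delay equations does not answer it either. When the diffusion coefficient is not delayed, Harnack inequalities hold after one window [Es-Sarhir et al., 2009; Wang and Yuan, 2011]. When it is delayed, one has Wasserstein ergodicity [Hairer et al., 2011], asymptotic log-Harnack inequalities [Bao et al., 2019] and asymptotic gradient bounds [Kulik and Scheutzow, 2020], all of which concern regular test functions. Euler schemes have been studied for their weak error [Hamaguchi and Taguchi, 2024] and long-time behavior [Chen et al., 2024]. In statistics, going back two windows corresponds to estimating the volatility of volatility, for which the optimal rate is $N^{-1/4}$ [Hoffmann, 2002; Vetter, 2015]. We know of no earlier result that gives the rate at every depth, or the dependence of the total variation mixing time on the step size.

We show the following results.

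1. For all delays bounded by $l$, two runs started at distance $\Delta$ have Kullback–Leibler divergence $O(l^{2^{1-n}}\Delta^2)$ from the $n$-th window onward (Theorem 3.3). For constant delay and $N$ checkpoints, their total variation distance is $O(N^{2^{-n}}\Delta)$ (Theorem 3.4).
2. An explicit estimator attains the corresponding precision $N^{-2^{-n}}$ up to logarithmic factors, even when $n$ grows with $N$ (Theorem 4.1).
3. The total variation distance falls from nearly one to nearly zero within $O(1)$ windows of $n=\log_2\log_2N$ (Theorem 4.4).

The checkpoint results hold both for ASGD and for the SDDE.

## 2 Backgrounds

In this section, we rescale ASGD so that one delay window has unit length, and state the assumptions. Matrices carry the Frobenius norm. KL and TV between random variables refer to their laws.

### 2.1 ASGD and Its Delay Equation

The mini-batches are i.i.d., and $g(x,\omega)$ has mean $\nabla F(x)$ and covariance $\Sigma(x)/b$. The initial segment $(x_{-l},\dots,x_0)$, the delay sequence and the mini-batches are mutually independent. Put
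$$\beta=-\eta l\nabla F,\qquad \zeta=\eta\sqrt l\,(\nabla F-g),\qquad a=\mathbb E\,\zeta\zeta^T=\eta^2l\,\Sigma/b .$$
Then ASGD reads
$$x_{k+1}=x_k+\frac1l\,\beta(x_{k-l_k})+\frac1{\sqrt l}\,\zeta(x_{k-l_k},\omega_k).\tag{1}$$
For $l_k\equiv l$ and $\zeta=a^{1/2}z$ with $z$ standard Gaussian, Eq. (1) is the Euler–Maruyama scheme of
$$dX(t)=\beta(X(t-1))\,dt+a^{1/2}(X(t-1))\,dB(t).\tag{2}$$

The $j$-th *window* is $X_j(t)=x_{(j-1+t)l}$ for $t\in[0,1]\cap l^{-1}\mathbb Z$. For the SDDE it is $X_j(t)=X(j-1+t)$. A run *starts from* $x_0$ if $X_0\equiv x_0$. The *checkpoints* are
$$O_{n,N}=\big(X_n(i/N)\big)_{1\le i\le N},$$
where $N$ divides $l$ in the case of ASGD. Thus $N=l$ gives the whole window.

### 2.2 Assumptions

Fix $L\ge1$. Constants $c,C,\epsilon_0$ depend only on $L$ and the dimension $d$, and never on $l,N,n$. For the SDDE, the assumptions refer to $\zeta=a^{1/2}z$, and (A1) is always in force.

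The bounds on the retained information use two assumptions.

**(A1)** $|\beta(x)-\beta(y)|\le L|x-y|$ and $\mathbb E|\zeta(x,\omega)-\zeta(y,\omega)|^2\le L^2|x-y|^2$.

**(A2)** $\mathrm{KL}(\zeta(x,\omega)+u\,\|\,\zeta(y,\omega))\le L^2(|u|^2+|x-y|^2)$ for all $x,y,u$.

Reconstruction uses two others, which allow discrete noise.

**(B1)** $|\beta(x)|\le L(1+|x|)$ and $\mathbb E\exp\frac{|\zeta(x,\omega)|}{L(1+|x|)}\le2$. Also, $a\succeq I/L$, $a$ is $C^2$, and its first two derivatives are bounded by $(2+|x|)^L$.

**(B2)** There is a set $Z$ of at most $L$ points, empty if $d\le2$, and a measurable family $\Gamma(s)$, $s\in\mathbb R^{d\times d}$, of bilinear maps on matrices, such that for $x\notin Z$,
$$\Gamma(a(x))[Da(x)v,\,Da(x)v']=vv'^T\qquad\text{for all }v,v'\in\mathbb R^d .$$
With $\rho(x)=2+|x|+1/\mathrm{dist}(x,Z)$, the map $\Gamma$ has $C^2$ norm at most $\rho(x)^L$ on the ball of radius $\rho(x)^{-L}$ around $a(x)$.

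In words, small changes of the covariance determine small moves of the iterate up to a common sign. The cutoff also uses dissipativity at infinity.

**(C)** For some $\mu\in[1/L,1]$,
$$\langle x,\beta(x)\rangle\le L-\mu|x|^2,\qquad |\beta(x)|^2+\operatorname{tr}a(x)\le L+\tfrac{\mu}{16}|x|^2 .$$

Section 5 verifies the assumptions in examples.

## 3 Loss of Information about the Initialization

In this section, we first steer one run toward another, and then turn the cost of steering into divergence bounds. By joint convexity of KL, we may fix the delay sequence.

### 3.1 Steering with Growing Gains

We use the linear feedback of [Hairer et al., 2011; Kulik and Scheutzow, 2020]. The new point is that the gain can be squared in every window at a summable cost.

**Lemma 3.1.** *Assume (A2). Let*
$$y_{k+1}=y_k+\tfrac1l\beta(y_{k-l_k})+\tfrac1{\sqrt l}\big(\zeta(v_k,\omega_k)+u_k\big),$$
*where $u_k,v_k$ are determined before $\omega_k$ is drawn. Let $x'$ follow Eq. (1) with the same initial law as $y$. Then for $T\le\infty$,*
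$$\mathrm{KL}\big((y_k)_{k\le T}\,\|\,(x'_k)_{k\le T}\big)\le L^2\sum_{0\le k<T}\mathbb E\big(|u_k|^2+|v_k-y_{k-l_k}|^2\big).$$

*Proof:* Given the whole past, (A2) bounds the divergence of the law of $y_{k+1}$ from the ASGD transition. That transition depends only on the past of $y$. By convexity, conditioning only on the past of $y$ cannot increase the expected divergence. The chain rule gives the claim. $\Box$

We call the right-hand side the *cost*. In the rest of this section, $x$ and $x'$ are two runs whose initial segments are coupled so that
$$\mathbb E|x_k-x'_k|^2\le\Delta^2\qquad(-l\le k\le0).$$
For $q\ge1$, set $\lambda_j=6L^2q^{2^{j-1}}$, so that $\lambda_j^2=6L^2\lambda_{j+1}$. Let $y$ have the initial segment of $x'$ and the mini-batches of $x$, and write $D_k=x_k-y_k$. For $(j-1)l\le k<jl$, we steer $y$ by choosing
$$v_k=y_{k-l_k},\qquad u_k=\lambda_jD_k/\sqrt l .$$

**Lemma 3.2.** *Assume (A1). Steer for $m\ge0$ windows, where $\lambda_j\le l$ for $1\le j\le m$, and put $T=ml$. The cost is at most $36L^6q\Delta^2$. Moreover, there is a nonincreasing sequence $f_k\ge\mathbb E|D_k|^2$, $-l\le k\le T$, with*
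$$f_T\le\bar f_m:=\frac1l\sum_{k=T-l}^{T-1}f_k\le2^{-m}q^{1-2^m}\Delta^2 .$$

*Proof:* Write $\gamma_k=\lambda_j/l\in[1/l,1]$ for the steps of window $j$. The noise difference is conditionally centered, so convexity of $|\cdot|^2$ and (A1) give
$$\mathbb E|D_{k+1}|^2\le(1-\gamma_k)\mathbb E|D_k|^2+\Big(\frac{L^2}{\gamma_kl^2}+\frac{L^2}{l}\Big)\mathbb E|D_{k-l_k}|^2 .$$
Define $f_k=\Delta^2$ for $k\le0$, and
$$f_{k+1}=(1-\gamma_k)f_k+\frac{2L^2}{l}f_{k-l}.\tag{3}$$
We have $f_1\le f_0$, and $\gamma_k$ is nondecreasing. Hence $f$ is nonincreasing by induction. In particular $f_{k-l_k}\le f_{k-l}$, and a second induction gives $\mathbb E|D_k|^2\le f_k$.

Summing Eq. (3) over window $j$ yields
$$\lambda_j\bar f_j\le f_{(j-1)l}+2L^2\bar f_{j-1}\le3L^2\bar f_{j-1}.$$
Therefore $\lambda_{j+1}\bar f_j\le\frac12\lambda_j\bar f_{j-1}$, and so $\lambda_{j+1}\bar f_j\le2^{-j}\,6L^2q\Delta^2$. This is the bound on $\bar f_m$. The cost is at most
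$$L^2\sum_{j=1}^m\lambda_j^2\bar f_j=6L^4\sum_{j=1}^m\lambda_{j+1}\bar f_j\le36L^6q\Delta^2.\qquad\Box$$

### 3.2 Divergence Bounds

We begin with general bounded delays and an observer who sees all late iterates.

**Theorem 3.3.** *Assume (A1), (A2) and $0\le l_k\le l$. For every $n\ge1$,*
$$\mathrm{KL}\big((x_k)_{k>(n-1)l}\,\|\,(x'_k)_{k>(n-1)l}\big)\le288L^8\;l^{\,2^{1-n}}\Delta^2 .$$

*Proof:* Steer for $m$ windows, and set $y_k=x_k$ for all $k>T=ml$. For $k\ge T$ this has the form of Lemma 3.1, with
$$v_k=x_{k-l_k},\qquad u_k=\sqrt l\,D_k+\big(\beta(x_{k-l_k})-\beta(y_{k-l_k})\big)/\sqrt l .$$
Since $D_k=0$ for $k>T$, the additional cost is at most
$$L^2\Big(2lf_T+3L^2\sum_{k=T}^{T+l}f_{k-l}\Big)\le8L^4l\bar f_m .$$
If $l<36L^4$, take $m=0$ and discard the early iterates. Otherwise take $m=n-1$ and $q=l^{2^{1-n}}$. The gains used are at most $6L^2\sqrt l\le l$, and Lemma 3.2 gives $l\bar f_m\le q\Delta^2$. The total cost is at most $44L^6q\Delta^2$. $\Box$

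For constant delay, $l$ can be replaced by the number of checkpoints.

**Theorem 3.4.** *Assume (A1), (A2) and $l_k\equiv l$. For every $n\ge1$,*
$$\mathrm{TV}(O_{n,N},O'_{n,N})\le C\,N^{2^{-n}}\Delta .$$
*The same holds for two solutions of Eq. (2) started from points at distance $\Delta$.*

*Proof:* If $N=l$ or $l<36L^4$, use Theorem 3.3 and Pinsker's inequality. Otherwise, steer for $m=n-1$ windows with $q=N^{2^{1-n}}$, so that $N\bar f_m\le q\Delta^2$. Let $\nu_x,\nu_y$ be the laws of the checkpoints in the next, unsteered window, given the paths $x,y$ up to time $T=ml$. Then
$$\mathrm{TV}(O_{n,N},O'_{n,N})\le C\sqrt q\,\Delta+\mathbb E\,\mathrm{TV}(\nu_x,\nu_y).$$

Given these paths, the next $l$ increments are independent. They form $N$ groups of $s=l/N\ge2$ steps. Split each group into two parts of size at least $s/3$. Let $\nu$ be the hybrid law that starts at $y_T$, takes its stale arguments from $y$ in the first parts, and takes them from $x$ in the second parts.

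Condition on the mini-batches of all first parts. The contribution of group $i$ under $\nu_x$ differs from that under $\nu$ by a fixed shift $W_i$, where we include $D_T$ in $W_1$. Averaging over those mini-batches, (A1) gives
$$\sum_i\mathbb E|W_i|^2\le R:=2|D_T|^2+\frac{4L^2}l\sum_{k=T-l}^{T-1}|D_k|^2 .$$
Spread $W_i$ evenly over the $s'\ge s/3$ noise terms of the second part. By (A2), this costs $L^2l|W_i|^2/s'\le3L^2N|W_i|^2$. Hence $\mathrm{KL}(\nu_x\|\nu)\le3L^2NR$.

Exchanging the roles of the two parts gives the same bound for $\mathrm{KL}(\nu\|\nu_y)$. Since $\mathbb ER\le6L^2\bar f_m$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\nu_x,\nu_y)\le C\sqrt q\,\Delta$.

For the SDDE, let $l\to\infty$ through multiples of $N$. The checkpoints of the Euler scheme converge in law because the coefficients are Lipschitz [Mao, 2007], and TV is lower semicontinuous. $\Box$

## 4 Memory Analysis: Reconstruction and Cutoff

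In this section, we show that the exponent $2^{-n}$ is attained, and then locate the time at which the initialization is forgotten. All statements concern either Eq. (1) with $l_k\equiv l$ or Eq. (2).

### 4.1 Reconstruction

**Theorem 4.1.** *Assume (B1) and (B2). Let $n\ge1$ and $\epsilon=N^{-2^{-n}}\le\epsilon_0$. There is a function $\hat a$ of $O_{n,N}$ such that, for every starting point with $|x_0|\le L$,*
$$\mathbb P\Big(|\hat a-a(x_0)|>\epsilon\log^C(1/\epsilon)\Big)\le\frac{C}{\log(1/\epsilon)} .$$

The estimator applies a realized covariance $n$ times, on successively coarser scales. As in pre-averaging [Jacod et al., 2009], it uses increments of local averages. We multiply two nested increments built from disjoint data, so that the estimation noise of one level is not squared at the next.

**Scales.** Let $A$ be a large integer, fixed below, and let $P=2\log_2(1/\epsilon)$. Put
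$$p_0=1,\qquad p_1=\lfloor P-A(\log_2P+3)\rfloor,\qquad p_{j+1}=2p_j+A\lceil\log_2p_j\rceil\quad(j\ge1).$$
We choose $\epsilon_0$ after $A$, so $p_1\ge P/2$ is as large as needed. Then $2p_j\le p_{j+1}\le3p_j$ for $j\ge1$, and
$$2^{1-n}p_n\le p_1+A\sum_{j\ge1}2^{-j}\big(1+\log_2p_1+2(j-1)\big)\le P .$$
Thus $p_n\le\log_2N$. For $j\le n$, the number $w_j=2^{\lfloor\log_2N\rfloor-p_j}/N$ is a multiple of $1/N$ and lies in $(2^{-p_j-1},2^{-p_j}]$.

We write $K_j$ for a quantity $p_j^{C}$. The exponent may change from line to line, but it does not depend on $j$ or $A$.

**The estimator.** The only *cell* of level $0$ is $Q_0=[1-w_0,1)\subset[1/2,1)$. Divide each cell of level $j<n$ into $m_j=w_j/(4w_{j+1})$ equal *blocks* of level $j+1$. Divide each such block $J$ into four consecutive cells $J^1,\dots,J^4$ of level $j+1$ and length $w_{j+1}$. All these intervals are half-open.

Let $S_j(I)$ be the average of $a(X_j(t))$ over $t\in I\cap N^{-1}\mathbb Z$, and define
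$$G_j(u_1,u_2,u_3,u_4)=w_j^{-1}\,\Gamma(u_1)[u_4-u_1,\;u_3-u_2].$$
Matrix values on the cells of level $j+1$ determine values on the cells of level $j$ by
$$u(Q)=\frac1{m_j}\sum_{J\subset Q}G_{j+1}\big(u(J^1),\dots,u(J^4)\big).\tag{4}$$
Let $U^k$ be the array on levels $0,\dots,k$ generated by Eq. (4) from the values $S_k(Q)$ on level $k$. Then $U^0(Q_0)=a(x_0)$, and we take
$$\hat a=U^n(Q_0).$$

We first exclude irregular paths.

**Lemma 4.2.** *For $1\le j\le n$, the following hold on an event $\mathcal H_j$, determined by $X_j$, of probability at least $1-C/p_j$.*

- *(a) $\sup|X_j|\le K_j$.*
- *(b) The oscillation of $X_j$ on each block of level $i\in\{j,j+1\}$, $i\le n$, is at most $K_j\sqrt{w_i}$.*
- *(c) $\rho(X_j(t))\le K_j$ for $t\ge1/2$.*

*Proof:* By Doob's inequality, $1+\mathbb E\sup|X_j|^2\le C(1+\mathbb E\sup|X_{j-1}|^2)$. Since $p_j\ge2^j$, these moments are at most $K_j$. By Markov's inequality, $\sup|X_{j-1}|+\sup|X_j|\le K_j$ except with probability $1/p_j$. This gives (a).

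Condition on the earlier windows, with $\sup|X_{j-1}|\le K_j$. The increments of $X_j$ are then independent and sub-exponential. For an interval $I$ of length $h$, with endpoints in $l^{-1}\mathbb Z$ in the case of ASGD, the maximal Bernstein inequality gives
$$\mathbb P\big(\operatorname{osc}_IX_j>K_j\,r\sqrt h\big)\le Ce^{-r},\qquad r\ge1 .\tag{5}$$
Taking $r=3p_j$ and summing over at most $2^{3p_j}$ blocks proves (b).

If $Z$ is empty, (c) follows from (a). Otherwise $d\ge3$, and we use the following bound of Bentkus [2005]. For independent centered vectors $\xi_i$ with total covariance $V$, the law of $\sum\xi_i$ differs from $\mathcal N(0,V)$ on convex sets by at most $C\sum\mathbb E|V^{-1/2}\xi_i|^3$. For $t\ge1/2$ the conditional covariance of $X_j(t)$ is at least $I/(2L)$, and $l\ge2^{p_j}$. Hence, for $\kappa\le1$,
$$\mathbb P\big(\mathrm{dist}(X_j(t),Z)\le2\kappa\big)\le C\kappa^3+K_j2^{-p_j/2}.$$
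For the SDDE the conditional law is Gaussian, and the last term is absent.

Let $\kappa=p_j^{-C'}$. By Eq. (5), we can cover $[1/2,1]$ by at most $K_j\kappa^{-2}$ intervals, on each of which the oscillation exceeds $\kappa$ with probability at most $Ce^{-p_j}$. The path therefore comes within $\kappa$ of $Z$ with probability at most $K_j\kappa+K_j\kappa^{-2}2^{-p_j/2}$. For a large constant $C'$, this is at most $C/p_j$. $\Box$

Let $\mathcal H_0$ be the sure event. For a block $J$ of level $j$ with left endpoint $t_J$, let $\mathcal F_J$ be the history up to time $t_J$ of window $j$. The next lemma shows that one block gives a nearly unbiased view of the previous window.

**Lemma 4.3.** *There is a random matrix $E_J$, determined by the history up to the end of $J$, such that*
$$|E_J|\le K_j,\qquad|\mathbb E[E_J\mid\mathcal F_J]|\le K_j\sqrt{w_j},$$
*and, on $\mathcal H_{j-1}\cap\mathcal H_j$,*
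$$E_J=G_j\big(S_j(J^1),\dots,S_j(J^4)\big)-S_{j-1}(J).\tag{6}$$

*Proof:* Write $w=w_j$ and $x=X_j(t_J)$. Let $\mathcal A\in\mathcal F_J$ be the event that $\mathcal H_{j-1}$ holds and $x$ satisfies the bound in (c). Let $\mathcal T$ be the event that (b) holds for $X_j$ on $J$. Define $E_J$ by Eq. (6) on $\mathcal A\cap\mathcal T$, and by zero elsewhere.

Let $Y_i$ be the average of $X_j(t)-x$ over $t\in J^i\cap N^{-1}\mathbb Z$. On $\mathcal A\cap\mathcal T$ we have $|Y_i|\le K_j\sqrt w$ and
$$S_j(J^i)=a(x)+Da(x)Y_i+O(K_jw).$$
By (B2), it follows that
$$G_j\big(S_j(J^1),\dots,S_j(J^4)\big)=\Pi+O(K_j\sqrt w),\qquad\Pi=w^{-1}(Y_4-Y_1)(Y_3-Y_2)^T .$$
This proves $|E_J|\le K_j$.

Now condition on $\mathcal F_J$ and work on $\mathcal A$. The vector $Y_3-Y_2$ is an average of increments over intervals $[t,t+w]\subset J^2\cup J^3$. Each such interval is contained in every interval running from $J^1$ to $J^4$. By independence of increments, the cross-covariance of $Y_4-Y_1$ and $Y_3-Y_2$ is $w$ times an average of values $a(X_{j-1}(s))$ with $s\in J$. Both means are $O(K_jw)$. Property (b) for the previous window, which is trivial if $j=1$, gives
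$$\mathbb E[\Pi\mid\mathcal F_J]=S_{j-1}(J)+O(K_j\sqrt w).$$
Finally, Eq. (5) gives $\mathbb E[|\Pi|^2\mid\mathcal F_J]\le K_j$ and $\mathbb P(\mathcal T^c\mid\mathcal F_J)\le w$. By Cauchy–Schwarz, restricting to $\mathcal T$ changes the conditional mean by $O(K_j\sqrt w)$. $\Box$

*Proof of Theorem 4.1:* **(1) Sensitivity.** Work on $\mathcal H_j$, and let $J$ be a block of level $j$. Suppose $|u_i-S_j(J^i)|\le2\sqrt{w_j}$ for $i=1,\dots,4$. Then every $u_i$ is within $K_j\sqrt{w_j}$ of $a(X_j(t_J))$, hence inside the ball of (B2). We claim that
$$\|\partial_{u_i}G_j\|,\ \|\partial^2_{u_i}G_j\|\le K_jw_j^{-1/2}.\tag{7}$$
Indeed, $G_j$ is affine in each of $u_2,u_3,u_4$, and its first derivative in each retains one factor of size $K_j\sqrt{w_j}$. Every derivative in $u_1$ alone retains the factor $u_3-u_2$.

Now fix the exponent in $K_j$ so that Eq. (7) and Lemma 4.3 hold, and set
$$\theta_j=4K_{j+1}\sqrt{w_{j+1}}\,/\,w_j\qquad(0\le j<n).$$
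Where Eq. (7) applies, the first two derivatives of Eq. (4) in any single input are bounded by $\theta_j$. For $j\ge1$ we have $\sqrt{w_{j+1}}/w_j\le\sqrt2\,p_j^{-A/2}$. We fix $A$ so that $\theta_j\le p_j^{-2}$ for $j\ge1$. Since $p_1$ is large, also $\theta_0\le16K_12^{-p_1/2}\le1/4$.

**(2) Replacement.** We pass from $U^k$ to $U^{k+1}$ one term at a time, as in Lindeberg's method. Stage $k$, for $0\le k<n$, starts from $U^k$ and visits the blocks $J$ of level $k+1$ in time order. At each block, it adds $E_J/m_k$ to the cell of level $k$ containing $J$, and recomputes the ancestors of that cell by Eq. (4).

We freeze the stage if $\mathcal H_1\cap\dots\cap\mathcal H_k$ fails, or as soon as the current array violates
$$|u(Q)-S_j(Q)|\le\sqrt{w_j}\qquad\text{for all cells $Q$ of levels }1\le j\le k .\tag{8}$$
The array before the step at $J$, and the decision to freeze, are $\mathcal F_J$-measurable. By Eq. (6), on $\mathcal H_k\cap\mathcal H_{k+1}$ a stage that is never frozen ends at the values of $U^{k+1}$ on levels $0,\dots,k$.

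**(3) One step.** By Lemma 4.3, the added matrix has norm at most $\theta_k\sqrt{w_{k+1}}$, and its conditional mean has norm at most $\theta_kw_{k+1}$. Add it gradually. By induction up the tree, each ancestor moves by at most $\sqrt{w_{k+1}}$, so Eq. (8) ensures that Eq. (7) applies throughout the step.

Let $Q$ be the cell of level $j\le k$ containing $J$. Its value is a function of the modified value, obtained by composing maps whose first two derivatives are bounded by $\theta_j,\dots,\theta_{k-1}$. Put $\pi_j=\prod_{i=j}^{k-1}\theta_i$. By the chain rule, this function has first derivative at most $\pi_j$, and second derivative at most $\pi_j\sum_{i=j+1}^{k}\pi_i\le2\pi_j$.

Let $\Theta=\pi_j\theta_k\le\theta_j4^{j-k}$. Taylor's theorem shows that the increment $\delta$ of $u(Q)$ satisfies
$$|\delta|\le\Theta\sqrt{w_{k+1}},\qquad|\mathbb E[\delta\mid\mathcal F_J]|\le2\Theta\,w_{k+1}.$$

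**(4) Summation.** During stage $k$, the cell $Q$ is affected by $w_j/(4w_{k+1})$ steps. Their conditional means add up to at most $\Theta w_j/2$. Apply the maximal Azuma inequality to each matrix entry. For $r\ge1$, the value $u(Q)$ moves by at most $2r\Theta\sqrt{w_j}$ throughout the stage, except with probability $2d^2e^{-r^2/(2d^2)}$.

Take $r=\bar p_j2^{k-j}$, where $\bar p_j=p_{\max(j,1)}$. There are at most $2^{p_j}$ cells of level $j$, so the failure probabilities over all cells and stages sum to at most $C/p_1$. By Lemma 4.2, so do the probabilities of the events $\mathcal H_j^c$.

Outside these failures, the total movement of a cell of level $j$ over all stages is at most
$$\sum_{k\ge j}2\bar p_j2^{k-j}\,\theta_j4^{j-k}\sqrt{w_j}=4\bar p_j\theta_j\sqrt{w_j}.$$
For $j\ge1$ this is less than $\sqrt{w_j}$, and the cell begins stage $j$ at $S_j(Q)$. By induction, Eq. (8) never fails and no stage is frozen. Taking $j=0$, we conclude that
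$$|\hat a-a(x_0)|\le4p_1\theta_0\le p_1^C\,2^{-p_1/2}\le\epsilon\log^{C}(1/\epsilon).\qquad\Box$$

**Discussion:** The rate is optimal up to the logarithmic factor. By (B2), $Da$ is injective away from $Z$. We can therefore choose two starting points at distance $c\epsilon$ whose covariances differ by order $\epsilon$. For small $c$, Theorem 3.4 bounds the TV distance of their checkpoints by $1/2$. Every estimator then makes an error of order $\epsilon$ with probability at least $1/4$ at one of the two points. Conversely, Theorem 4.1 with $N=l$ and Pinsker's inequality show that the exponent in Theorem 3.3 cannot be lowered.

### 4.2 Cutoff

**Theorem 4.4.** *Assume (A1), (A2), (B1), (B2) and (C). Start two runs from $x_0,x_0'$, where $|x_0|,|x_0'|\le L$ and $|a(x_0)-a(x_0')|\ge1/L$. Let $N\ge6L^2$ and $n_*=\log_2\log_2N$. For every $n\ge1$,*
$$1-C\,2^{\,n-n_*}\ \le\ \mathrm{TV}(O_{n,N},O'_{n,N})\ \le\ C\,e^{-c(n-n_*)} .$$

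*Proof:* The lower bound follows from Theorem 4.1, because $\log_2(1/\epsilon)=2^{n_*-n}$. If $\epsilon$ is not small, the bound is vacuous for large $C$.

For the upper bound, we first bring the runs close together. We follow the weak Harris argument of [Hairer et al., 2011], checking that its constants do not depend on $l$. For a segment $\xi$, put
$$V(\xi)=\|\xi\|_*^2=|\xi_0|^2+\frac1l\sum_{k=-l}^{-1}|\xi_k|^2 .$$

**(1) Moments.** Start from $\xi$, and let $s_k=\mathbb E|x_k|^2$. By (C), $s_k\le C(1+V(\xi))$ for $0\le k\le2l$. For $k\ge2l$, put $M_k=\max_{k-2l\le i\le k}s_i$ and $h_k=L+\mu M_k/16$. Then $\mathbb E|x_k-x_{k-l}|^2\le2h_k$, so $s_{k-l}\ge s_k/2-2h_k$. Expanding $|x_{k+1}|^2$ gives
$$l(s_{k+1}-s_k)\le2\big(L-\mu s_{k-l}+\sqrt2\,h_k\big)+h_k\le-\mu s_k+\tfrac\mu2M_k+10L .$$
Since $1-\frac12e^{1/4}>\frac18$, induction yields
$$s_k\le C(1+V(\xi))e^{-\mu k/(8l)}+20L/\mu .$$
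Hence there is a constant $R$ such that $\mathbb EV(X_m)\le V(\xi)/4+R/8$ for all $m\ge C$.

**(2) Coupling.** Run one window from $\xi,\xi'$ with common mini-batches. By (A1),
$$\max_{0\le k\le l}\mathbb E|x_k-x'_k|^2\le C\|\xi-\xi'\|_*^2 .\tag{9}$$
Then steer for $m-1$ windows with $q=1$. By Lemma 3.2, for a constant $C_0$ independent of $m$, the cost is at most $C_0\|\xi-\xi'\|_*^2$. The final segments have mean square distance at most $C_02^{-m}\|\xi-\xi'\|_*^2$.

Couple the final steered segment maximally with a segment $X'_m$ of the true law. Define $\varrho(\xi,\xi')=\min(1,4\sqrt{C_0}\|\xi-\xi'\|_*)$ and $\alpha=\frac14e^{-2C_0R}$. If $m$ is a large constant, then
$$\mathbb E\varrho(X_m,X'_m)\le(1-\alpha)\varrho(\xi,\xi')\qquad\text{whenever }\varrho(\xi,\xi')<1\text{ or }V(\xi)+V(\xi')\le R .\tag{10}$$
The case $\varrho<1$ follows from Pinsker's inequality. The remaining case follows from the Bretagnolle–Huber inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

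**(3) Contraction.** Write $v=V(\xi)+V(\xi')$, and put $\gamma=4\alpha/R$ and $\tilde\varrho=\sqrt{\varrho\,(1+\gamma v)}$. By Cauchy–Schwarz,
$$\big(\mathbb E\tilde\varrho(X_m,X'_m)\big)^2\le\mathbb E\varrho(X_m,X'_m)\,\big(1+\gamma v/4+\alpha\big).$$
In the cases of Eq. (10), the right-hand side is at most $(1-\alpha^2)\tilde\varrho^2$. Otherwise $\varrho=1$ and $v>R$, and it is at most $1+\gamma v/2\le\frac{1+2\alpha}{1+4\alpha}\tilde\varrho^2$. Iterating, we obtain a coupling with $\mathbb E\varrho(X_r,X'_r)\le Ce^{-cr}$ for all multiples $r$ of $m$.

**(4) Conclusion.** We may assume $n\ge n_*+1$. Let $r$ be the largest multiple of $m$ with $n-r-1\ge n_*$, so that $N^{2^{-(n-r-1)}}\le2$. Given $X_r$ and $X_r'$, Eq. (9) and Theorem 3.4 bound the TV distance of the checkpoints by $C\varrho(X_r,X'_r)$. Taking expectations proves the claim for ASGD. The SDDE follows by letting $l\to\infty$ as before. $\Box$

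**Discussions:** (1) With $N=l$, ASGD forgets its initialization after $l\log_2\log_2l+O(l)$ iterations, although the proof brings the runs within any fixed distance after $O(l)$ iterations. For the SDDE, letting $N\to\infty$ with $n$ fixed recovers the mutual singularity found by Scheutzow [2005]. Each additional window of memory requires squaring the number of checkpoints.

(2) The scaling matters. For ASGD, uniformity of $L$ in $l$ means that one window of noise changes the covariance by a relative amount of order one. This is the regime in which Eq. (2) is a nondegenerate limit. Suppose instead that the problem is fixed and $\eta\asymp1/l$. After rescaling $x$ by $\sqrt l$, a bound of type (A2) on the gradient noise gives (A2) with $|x-y|^2/l$ in place of $|x-y|^2$. The proof of Lemma 3.1, applied to $y_k=x_k-(1-k/l)_+D_0$ for $k\ge0$, then bounds the divergence by $C\Delta^2$ from the second window onward. In that regime the long memory belongs only to the SDDE.

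## 5 Examples

In this section, we check the assumptions. The constant $L$ is enlarged when necessary.

**Gaussian noise.** Let $\zeta=\sigma(x)z$, where $\sigma=a^{1/2}$ is Lipschitz and $a\succeq I/L$. Let $\varsigma_i$ be the singular values of $M=\sigma(y)^{-1}\sigma(x)$. Twice the divergence in (A2) equals
$$|\sigma(y)^{-1}u|^2+\sum_i(\varsigma_i^2-1-2\ln \varsigma_i).$$
The sum is at most $\sum_i(\varsigma_i-\varsigma_i^{-1})^2=|M-M^{-T}|^2\le C|x-y|^2$, so (A2) holds. By convexity of KL, (A2) also holds for any noise satisfying (A1), including finite-sum noise, once an independent $\mathcal N(0,I/L)$ vector is added.

**Linear regression.** Take $d\ge3$, centered Gaussian features with covariance $\tilde A\succ0$, and independent centered label noise of variance $s^2>0$. With $h=x-x^*$,
$$\Sigma(x)=(s^2+h^T\tilde Ah)\tilde A+\tilde Ahh^T\tilde A .$$
Thus $a(x)$ is an invertible affine function of $M=hh^T$. A move in direction $v$ changes $M$ at rate $H=hv^T+vh^T$, and $(H-\frac12(\operatorname{tr}H)I)h=|h|^2v$. Consequently,
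$$vv'^T=(\operatorname{tr}M)^{-2}\big(H-\tfrac12(\operatorname{tr}H)I\big)\,M\,\big(H'-\tfrac12(\operatorname{tr}H')I\big),$$
which gives (B2) with $Z=\{x^*\}$. Also $\|Da\|\le C|h|$ and $a\succeq c(1+|h|^2)I$, so $a^{1/2}$ is Lipschitz.

Theorems 3.4 and 4.1 therefore apply to the linear regression SDDE of [He et al., 2018] with this data model, for every learning rate and delay. Condition (C) holds when $\eta l$ is small, and then Theorem 4.4 applies too.

**A nonconvex family for ASGD.** Let $d\ge3$, $b=1$ and $\eta=l^{-1/2}$. Take the sample losses
$$f(x;W,z)=l^{-1/2}\big(\tfrac1{64}|x|^2+\phi(x)\big)+\tfrac\nu2x^TWx+z^Tx .$$
Here $\phi$ is any function with a bounded Lipschitz gradient, and $z$ is standard Gaussian. The symmetric matrix $W$ is independent of $z$, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. Then
$$\beta(x)=-x/32-\nabla\phi(x),\qquad a(x)=I+\nu^2(|x|^2I+xx^T).$$
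The preceding computations show that all assumptions hold uniformly in $l$ when $\nu>0$ is small. Two runs started from fixed points with $|x_0|\ne|x_0'|$ therefore have a cutoff at $\log_2\log_2l$ windows.

## 6 Conclusions

In this paper, we determined how much of the memory of an SDDE survives in discrete iterates. Steering with repeatedly squared gains bounds the information about the initialization, and an iterated covariance estimator attains this bound up to logarithmic factors. Together they give the precision $N^{-2^{-n}}$ and a cutoff at $\log_2\log_2N$ windows. The matching estimator requires constant delay and condition (B2). We leave open the sharp exponent for random delays, and the case of covariances whose degenerate points are hit by the path.
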